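# The Asymptotic Power Envelope for Significance Tests of Feature Relevance with a Black-Box Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a group of features matters for prediction is often tested by comparing the hold-out losses of two black-box learners, one trained with the features and one without. This comparison is degenerate under the null hypothesis. The one-split test of Dai, Shen and Pan repairs it by adding noise, but needs moment conditions and has power guarantees only at the root-$N$ scale or above. We determine the best attainable power when all that is known is a rate $\epsilon_n$ for the regrets of the two learners, holding uniformly over local perturbations of the data distribution. For any nonnegative loss, this assumption alone makes a cross-fitted statistic asymptotically standard normal under the null, provided its perturbation is of larger order than $\epsilon_n$. We then find the smallest limiting Type II error of any valid test against each sequence of alternatives with atomless retained features and finite conditional risks. The statistic attains this error when its perturbation exceeds $\epsilon_n$ by a sufficiently slowly diverging factor. For bounded losses we also give a finite-sample test that attains the minimax detection boundary. For Hölder classification with uniform features and a margin exponent at most one, that test is minimax optimal up to a logarithmic factor.

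## I. Introduction

Deep networks and other black-box learners predict well, but they offer no parameters on which to base a Wald or likelihood-ratio test. Dai, Shen and Pan [1] therefore proposed to test *risk invariance*: the smallest achievable risk does not change when the hypothesized features are removed. This hypothesis makes sense for any loss and any group of features.

Their main theorem concerns learners trained on $n$ samples and compared on $m$ further samples, with Gaussian noise added to the loss differences. Suppose the differenced regret is $O_p(n^{-\gamma})$, a Lyapunov condition and a variance condition hold, and $m=o(n^{2\gamma})$. Then the statistic is asymptotically $N(0,1)$ under the null, and the test detects risk differences of order $m^{-1/2}$. We ask which of these conditions are needed, and whether another test could do better.

### A. Existing methods and their limitations

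For general losses, the degeneracy has been handled by added noise [1], [2], by evaluating the two risks on disjoint samples [1], [3], by inflating the standard error [4], and by partially overlapping the two samples [5]. The last device remains in current use [6]. For the squared loss, the projected covariance measure [7] reaches faster rates by using further regressions. Hold-out loss comparisons also give confidence sets for risk minimizers, with fast rates under curvature and variance conditions [8].

On the negative side, conditional independence cannot be tested without assumptions [9]. Minimax bounds given black-box predictions are known for certain functionals [10] and for testing in the Gaussian sequence model [11].

**Limitations of existing works.** (i) The power guarantees for general losses in [1], [3], [5] stop at $N^{-1/2}$, where $N$ is the total sample size, however accurate the learners are. (ii) These tests impose variance or continuity conditions in addition to a rate of learning. (iii) The faster test of [7] concerns conditional means, so it does not test risk invariance under, say, the misclassification loss. (iv) To our knowledge, the best possible power against a given alternative has not been identified for general losses.

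### B. Our contributions

Our basic assumption is that each learner has regret $O_p(\epsilon_n)$, for a known $\epsilon_n$, locally uniformly in the data distribution.

- For (i) and (ii), we show that this assumption itself controls the hold-out error, for every loss. The null limit of [1] then holds without Lyapunov or variance conditions, and the splitting condition can be met with a balanced split (Theorem 4). For bounded losses, the cross-entropy, and the squared loss under boundedness conditions, a risk difference of any order larger than $\epsilon_n$ is detectable when $\epsilon_n\ge(\log n)/n$ (Theorem 5).
- For (iv), our main result identifies the exact asymptotic power envelope for every loss, every pair of learners, and every sequence of alternatives meeting a mild regularity condition. A sufficiently lightly perturbed statistic attains it (Theorem 6).
- For bounded losses, we give a finite-sample test and find the minimax detection boundary, with the sharp constant on the regrets (Theorems 7 and 8).
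- For (iii), we obtain the minimax rate for feature relevance in Hölder classification up to logarithms, under uniform features and a restricted range of margin exponents (Theorem 9).

Section II introduces the test, Section III analyzes its Type II error, Section IV treats bounded losses, and Section V applies the results to classification. All proofs are in the Appendix.

## II. The proposed black-box test

Let $W=(X,Y)\sim P$ with $X\in\mathbb R^d$. Let $\mathcal S$ be a nonempty proper subset of the features, and let $Z=X_{\mathcal S^c}$. Outcomes and predictions take values in standard Borel spaces. The loss $l$ is Borel with values in $[0,\infty]$, and $0\cdot\infty=0$.

Write $l_f=l(f(X),Y)$ and $R_P(f)=E_Pl_f$. Let $f^*$ and $g^*$ minimize $R_P$ over functions of $X$ and of $Z$, respectively. We consider only laws for which both minimal risks are finite, and assume, as in [1], that they are attained. The hypotheses are

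$$H_0:\psi(P)=0,\qquad H_a:\psi(P)>0,\qquad \psi(P)=R_P(g^*)-R_P(f^*).$$

Under $H_0$ we take $f^*=g^*$. The regrets are

$$r_P(f)=R_P(f)-R_P(f^*),\qquad r_P^{\mathcal S}(g)=R_P(g)-R_P(g^*).$$

The learners $\hat f_n$ and $\hat g_n$ are arbitrary measurable procedures trained on $n$ samples. The law may depend on $n$, and sequences may be indexed by any infinite set of integers. Call $(Q_n)$ a *neighbor* of $(P_n)$ if, for some constant $K$,

$$dQ_n/dP_n\le K,\qquad \chi^2(Q_n\|P_n)\le K/n .$$

**Assumption A** (Estimation at rate $\epsilon_n>0$). For every neighbor $(Q_n)$ of $(P_n)$, learners trained on $Q_n$ satisfy
$$r_{Q_n}(\hat f_n)+r^{\mathcal S}_{Q_n}(\hat g_n)=O_p(\epsilon_n).$$

The polynomial case is $\epsilon_n=n^{-\gamma}$. Assumption A differs from its counterpart in [1] in two ways. It bounds each regret rather than their difference, which is also how the condition is verified there. It also asks for local uniformity, which Lemmas 2 and 3 show to be automatic in the usual cases.

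### A. Connection between regret and hold-out error

For $t>0$ and $K\ge1$, define

$$\omega_P(t,K)=\sup\Big\{E_P\big[(1+u)(l_{f^*}-l_f)\big]:\ f\text{ arbitrary},\ -1\le u(W)\le K,\ E_Pu^2\le t\Big\}. \tag{1}$$

This is the largest regret that $f^*$ suffers when the data are slightly reweighted. It is a modulus of continuity in the spirit of [12]. Put $\omega_P(t)=\omega_P(t,1)$, and define $\omega^{\mathcal S}_P$ in the same way using $g^*$ and functions of $Z$.

**Lemma 1.** Let $r=r_P(f)<\infty$, and let $\bar\xi$ be the average of $\xi_f=l_f-l_{f^*}$ over $m$ independent samples. Then

$$E|\bar\xi-r|\le 2r+2\omega_P(1/m),\qquad P\{\bar\xi<-\omega_P(K/m,K)\}\le 1/K .$$

The same bounds hold for the reduced problem, with $g^*$, $r_P^{\mathcal S}$ and $\omega_P^{\mathcal S}$.

**Lemma 2.** Assumption A holds if and only if the two regrets are $O_p(\epsilon_n)$ under $P_n$ itself and, for every fixed $K$,
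$$\omega_{P_n}(K/n,K)+\omega^{\mathcal S}_{P_n}(K/n,K)=O(\epsilon_n).$$

Thus a locally uniform rate of learning forces the hold-out error to be equally small. No second moment is involved.

**Lemma 3.** Each of $\omega_P(t,K)$ and $\omega_P^{\mathcal S}(t,K)$ is at most:

1. $t$, for the cross-entropy;
2. $4(K+1)\sigma^2t$, for the squared loss, if $\operatorname{Var}(Y|X)\le\sigma^2$ and $\operatorname{Var}(Y|Z)\le\sigma^2$;
3. $\sqrt t$, for a loss in $[0,1]$.

In case 3, if $E\xi_f^2\le B\,r_P(f)^\vartheta$ for all $f$ and some $\vartheta\in[0,1]$, then $\omega_P(t,K)\le(Bt)^{1/(2-\vartheta)}$.

The last hypothesis is the Bernstein condition of learning theory [13]. By Lemma 3, Assumption A is just the ordinary regret bound in cases 1 and 2 when $\gamma\le1$, and in case 3 when $\gamma\le1/2$.

### B. Cross-fitted one-split test

Split $N=2n$ samples into halves. For each sample $j$, let $D_j=l_{\hat g_n}(W_j)-l_{\hat f_n}(W_j)$, with both learners trained on the other half. Given a perturbation size $\rho_n>0$ and independent $U_j\sim N(0,1)$, set

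$$\Lambda_n=\frac{1}{\sqrt N\rho_n}\sum_{j=1}^N(D_j+\rho_nU_j)=\frac{\bar D}{\tau_n}+U,\qquad \tau_n=\frac{\rho_n}{\sqrt N}, \tag{2}$$

where $U\sim N(0,1)$ is independent of the data. We reject when $\Lambda_n>z_\alpha=\Phi^{-1}(1-\alpha)$. Let $G=l_{g^*}-l_{f^*}$ be the oracle loss difference, and $\bar G$ its average over all $N$ samples.

**Theorem 4** (Asymptotic null distribution). Let $(P_n)$ satisfy Assumption A.

(a) We have $\bar D=\bar G+O_p(\epsilon_n)$. If $\tau_n/\epsilon_n\to\infty$, then $\Lambda_n\xrightarrow{d}N(0,1)$ under $H_0$.

(b) Consider the statistic of [1], which uses one fit, $m\to\infty$ inference samples, and the sample standard deviation of $D_j+\rho_nU_j$ as its scale. Under $H_0$ it also tends to $N(0,1)$, provided
$$\epsilon_n+\omega_{P_n}(1/m)=o(\rho_n/\sqrt m).$$
For $m\ge n$, this condition reduces to $m=o(\rho_n^2\epsilon_n^{-2})$.

### C. Role of data perturbation

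In [1], the perturbation keeps the variance away from zero so that a central limit theorem applies. In (2) it only has to dominate the regret. For $\gamma>1/2$, $\rho_n$ may therefore tend to zero.

Local uniformity cannot simply be dropped. Take the misclassification loss with $Y=\pm1$, and let $X_{\mathcal S}$ be a fair sign independent of $Z$. The predictors $f=X_{\mathcal S}$ and $g=1$ have zero regret both when $E[Y|X]=0$ and when $E[Y|X]=X_{\mathcal S}/\sqrt N$. The two sample distributions are contiguous, although $\psi=1/(2\sqrt N)$ under the second.

## III. Type II error analysis

Write $\beta_n(\Lambda)$ for the Type II error of (2), and $\beta_n(T)$ for that of another test $T_n$.

**Theorem 5** (Limiting Type II error). Let $(Q_n)$ satisfy Assumption A. Suppose $\tau_n/\epsilon_n\to\infty$ and $\psi(Q_n)/\tau_n\to\delta\in[0,\infty)$. If $\operatorname{Var}(G)=o(N\tau_n^2)$, then

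$$\beta_n(\Lambda)\to\Phi(z_\alpha-\delta).$$

When $n\tau_n/\log n\to\infty$, the variance condition holds automatically for:

- any bounded loss;
- the cross-entropy with a fixed number of classes;
- the squared loss with uniformly bounded $f^*$ and $\operatorname{Var}(Y|X)$.

For these losses and $1/2<\gamma<1$, the detection scale improves from $N^{-1/2}$ to any order above $N^{-\gamma}$. For $\gamma\le1/2$, that scale is already available in [1]. The next theorem shows that it cannot be improved in either range.

Fix the loss and the learners. A sequence of possibly randomized tests $T_n$, each using all $N$ samples, is *valid at rate $\epsilon_n$* if
$$\limsup_nE_{P_n}T_n\le\alpha$$
for every $(P_n)$ satisfying $H_0$ and Assumption A at that rate. Such a test need not use hold-out losses, and it may rerun the learners in any way.

**Assumption B** (Regular alternatives). Under $Q_n$, the law of $Z$ has no atoms. Almost surely, both fitted predictors have finite conditional risk at each feature vector of their training sample.

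The finiteness requirement holds for bounded losses, for the squared loss, and for the cross-entropy with finitely many classes and positive fitted probabilities.

**Theorem 6** (Power envelope). For any loss and any learners, let $(Q_n)$ satisfy Assumptions A and B, and define

$$\beta^*=(1-\alpha)\lim_{x\to\infty}\ \limsup_{n\to\infty}\ Q_n^N(\bar G\le x\epsilon_n).$$

(a) Every test valid at rate $\epsilon_n$ has $\limsup_n\beta_n(T)\ge\beta^*$.

(b) There is $b_n\to\infty$, depending on $(Q_n)$, such that $\limsup_n\beta_n(\Lambda)=\beta^*$ whenever $\tau_n/\epsilon_n\to\infty$ and $\tau_n\le b_n\epsilon_n$.

(c) Fix in advance any $\tau_n$ with $\tau_n/\epsilon_n\to\infty$. If $T_n$ is valid at a rate $\epsilon_n'$ with $\epsilon'_n/\tau_n\to\infty$, then
$$\limsup_n\{\beta_n(\Lambda)-\beta_n(T)\}\le0.$$

This is a statement about each alternative, not a worst-case bound. By (c), the single test with $\tau_n=n^{-\gamma}\log n$ is asymptotically at least as powerful as every test valid for some exponent $\gamma'<\gamma$. This holds against all alternatives satisfying Assumption A with exponent $\gamma$ and Assumption B.

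If $\psi(Q_n)=O(\epsilon_n)$, Lemmas 1 and 2 give $\beta^*=1-\alpha$, so no valid test has nontrivial power. For the three losses in Theorem 5 with $\epsilon_n\ge(\log n)/n$, we have $\beta^*=0$ whenever $\psi(Q_n)/\epsilon_n\to\infty$. To see this, apply the variance assertion of that theorem with $\tau_n=\psi(Q_n)$. Theorem 6 also covers heavy-tailed cases, where a large $\psi$ may be due to observations too rare to appear reliably in the sample.

If $\gamma$ is unknown, $\tau_n=n^{-1/\log\log n}$ is valid for every $\gamma>0$. The log-ratio scheme of [1] has the same property, with detection scale $(\log n)^{-1/2}$. By (a), no test valid for every $\gamma>0$ can reach a polynomial scale against alternatives satisfying Assumption B and Assumption A at a polynomial rate.

## IV. Finite-sample tests for bounded losses

Let $0\le l\le1$, and condition on the fitted predictors $(f,g)$. Let $\bar D$ and $\hat\sigma$ be the mean and standard deviation of $l_g-l_f$ over $m\ge2$ inference samples. Given a bound $\epsilon_g$ on the reduced regret, reject when

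$$\bar D>\epsilon_g+\hat\sigma\sqrt{\frac{2\log(2/\alpha)}m}+\frac{10\log(2/\alpha)}m. \tag{3}$$

This is the empirical Bernstein bound of [14], shifted by $\epsilon_g$. It needs neither perturbation nor knowledge of $\omega_P$.

**Theorem 7** (Finite-sample errors). Test (3) has Type I error at most $\alpha$ whenever $\psi(P)=0$ and $r^{\mathcal S}_P(g)\le\epsilon_g$. Let $\theta,\beta\in(0,1)$, $L=\log\{2/\min(\alpha,\beta)\}$ and $t=9L/(\theta^2m)$. The Type II error is at most $\beta$ whenever

$$(1-\theta)\psi(P)\ge\epsilon_g+(1+\theta)r_P(f)+2\theta\,\omega_P(t)+6\theta t .$$

Define the *detection boundary* $\delta_m^*$ as the infimum of those $\delta$ for which every pair $(f,g)$ admits a test with

- Type I error at most $\alpha$ on $\{\psi=0,\ r^{\mathcal S}(g)\le\epsilon_g\}$, and
- Type II error at most $\beta$ on $\{\psi\ge\delta,\ r(f)\le\epsilon_f\}$.

Let $H(p)$ be the minimal expected loss when $Y\sim p$. Unless $H$ is affine, there are laws $p_\pm$ with average $\bar p$ such that
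$$J=H(\bar p)-\tfrac12H(p_+)-\tfrac12H(p_-)>0.$$
Let $\bar\omega(t)$ be the supremum of $\omega_P(t)$ over all $P$ and all choices of $f^*$.

**Theorem 8** (Minimax detection boundary). Suppose $\alpha+\beta<1$ and $\epsilon=\epsilon_f+\epsilon_g\le J$, and put $\bar\omega_m=\bar\omega(1/m)$. For constants $c,C>0$ depending only on $(\alpha,\beta,J)$,

$$\max(\epsilon,\ c\,\bar\omega_m)\le\delta_m^*\le\epsilon+C\sqrt{\epsilon\,\bar\omega_m}+C\bar\omega_m .$$

The upper bound is attained by (3).

Hence $\delta_m^*\asymp\epsilon+\bar\omega_m$ for every such loss, and $\delta_m^*/\epsilon\to1$ when $\bar\omega_m=o(\epsilon)$.

## V. Application to classification

The preceding lower bounds allow very rough distributions. For the misclassification loss, smoothness does not remove the barrier, even when the feature distribution is known.

Let $Y=\pm1$, let $X$ be uniform on $[0,1]^d$, and put $\eta=E[Y|X]$. Let $\mathcal P$ consist of the laws for which $\eta$ extends to a function in the unit Hölder ball of order $s>0$, and
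$$P(|\eta|\le t)\le C_0t^\kappa\quad\text{for all }t>0.$$

**Theorem 9** (Minimax rate for classification). Suppose $0<\kappa\le1$, $s\kappa<d$, $\alpha+\beta<1$, and $C_0$ is sufficiently large. Put $\gamma=s(1+\kappa)/(2s+d)$. For large $N$ and constants $c,C>0$ not depending on $N$:

(a) Test (3), with local polynomial classifiers and suitably chosen level and $\epsilon_g$, has Type I error at most $\alpha$ on $\mathcal P\cap\{\psi=0\}$ and Type II error at most $\beta$ on $\mathcal P\cap\{\psi\ge CN^{-\gamma}\}$.

(b) No test has these error guarantees with $CN^{-\gamma}$ replaced by $cN^{-\gamma}(\log N)^{-2(1+\kappa)}$.

The rate is faster than $N^{-1/2}$ when $s\kappa>d/2$. Its exponent is that of learning the classifier [15]. For the squared loss, by contrast, testing can be polynomially easier than learning [7].

## VI. Conclusions

A locally uniform regret bound is enough to calibrate a test of risk invariance, and a lightly perturbed loss difference attains the best asymptotic power that this bound permits.

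**Strengths.** (i) The null distribution and the envelope hold for arbitrary losses, without second moments. (ii) Optimality holds alternative by alternative. (iii) Each learner is fitted only twice.

**Limitations.** (i) A regret rate must be supplied, and both regrets must obey it. (ii) Theorem 6 compares tests whose validity rests on Assumption A alone. Tests that assume more, such as [7], can be more powerful. (iii) Exact attainment in Theorem 6(b) needs a perturbation that diverges slowly relative to $\epsilon_n$, at a speed depending on the alternative. (iv) Theorem 9 leaves a logarithmic gap. (v) We report no numerical study.

## Appendix: Proofs

We repeatedly use the following restatement of (1). For every $f$ and every $u$ allowed there,

$$E[(1+u)\xi_f]\ge-\omega_P(t,K). \tag{4}$$

### A. Proofs for Section II

**Proof of Lemma 1.** We condition on a symmetric event and examine the marginal law of one sample, a device used by Csiszár [16]. Let $A$ be a permutation-invariant event of probability $q>0$, and put $w(\cdot)=P(A\mid W_1=\cdot)/q$. The variables $P(A|W_j)-q$ are orthogonal projections of $1_A-q$ onto mutually orthogonal subspaces. Bessel's inequality and symmetry give

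$$0\le w\le\frac1q,\qquad Ew=1,\qquad E(w-1)^2\le\frac1{qm},\qquad E[w\xi_f]=E[\bar\xi\mid A]. \tag{5}$$

For the first bound, take $A=\{\bar\xi<r\}$; there is nothing to prove if $q=0$. Then $u=q(w-1)$ has $|u|\le1$ and $Eu^2\le1/m$. By (4),
$$\tfrac12E|\bar\xi-r|=E(r-\bar\xi)_+=-E[u\xi_f]\le r+\omega_P(1/m).$$

For the second, take $A=\{\bar\xi<-\omega_P(K/m,K)\}$. If $q>1/K$, then $u=w-1$ is allowed in (1), and (5) contradicts (4). The reduced problem is treated identically. ∎

**Proof of Lemma 2.** We treat the full problem; the reduced one is the same.

Suppose Assumption A holds. The regret bound under $P_n$ is immediate. Fix $K$ and write $\omega_n=\omega_{P_n}(K/n,K)$, which is finite. Choose $(u,f')$ in (1) with value at least $\omega_n/2$, and put
$$Q_n^+\propto(1+u)P_n,\qquad Q_n^-\propto(1-u/K)P_n .$$
The normalizing constants tend to one, so both sequences are neighbors of $(P_n)$. Their squared Hellinger distance is $O(1/n)$. Hence the total variation distance between their $n$-fold products is bounded away from one.

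It follows that, for some constant $M$ and all large $n$, there is a training sample on which $f=\hat f_n$ has regret at most $M\epsilon_n$ under both laws. Therefore
$$E[(1+u)(l_f-l_{f'})]\le2M\epsilon_n,\qquad E[(1-u/K)\xi_f]\le2M\epsilon_n .$$
Since $E\xi_f\ge0$,
$$-E[(1+u)\xi_f]=K\,E[(1-u/K)\xi_f]-(K+1)E\xi_f\le2KM\epsilon_n .$$
Adding this to the first inequality gives $\omega_n/2\le2(K+1)M\epsilon_n$.

Conversely, let $Q_n=(1+u)P_n$ be a neighbor with constant $K$. Applying (4) to $-u/K$ gives $E[u\xi_f]\le K\{r_{P_n}(f)+\omega_n\}$. Thus
$$r_{Q_n}(f)\le E[(1+u)\xi_f]+\omega_n\le(K+1)\{r_{P_n}(f)+\omega_n\}.$$
By Cauchy–Schwarz, $Q_n^n(A)^2\le e^KP_n^n(A)$ for every event $A$. So the $O_p(\epsilon_n)$ bound transfers to $Q_n$. ∎

**Proof of Lemma 3.** Write $w=1+u$.

For the cross-entropy, let $z$ be the ratio of the probabilities that $f$ and $f^*$ assign to $Y$. Then $Ez\le1$ and $w\log z\le w\log w-w+z$. Hence
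$$E[w\log z]\le E[w\log w-w+1]\le Eu^2.$$

For the squared loss, optimizing over the prediction at each $X$ gives the value $E[w(Y-f^*)|X]^2/E[w|X]$. If $E[w|X]\ge1/2$, this is at most $2\sigma^2E[u^2|X]$. Otherwise it is at most $(K+1)\sigma^2$, while $E[u^2|X]\ge1/4$. Now take expectations.

For a bounded loss, $-E[w\xi_f]\le-r+\sqrt{tBr^\vartheta}$ with $r=r_P(f)$. This is positive only if $r<(Bt)^{1/(2-\vartheta)}$, and is then at most $(Bt)^{1/(2-\vartheta)}$. The choice $B=1$, $\vartheta=0$ is always available.

The same arguments apply to the reduced problem. ∎

**Proof of Theorem 4.** (a) On each half,
$$D_j-G(W_j)=(l_{\hat g_n}-l_{g^*})(W_j)-(l_{\hat f_n}-l_{f^*})(W_j).$$
Apply Lemma 1 to both terms, conditionally on the other half. By Lemma 2, both averages are $O_p(\epsilon_n)$. Under $H_0$ we have $G=0$, so $\Lambda_n=U+o_p(1)$.

(b) Condition on the training sample and put $\mu=ED_1$. Under $H_0$, $D_j$ is a value of $\xi_{\hat g_n}-\xi_{\hat f_n}$. Lemma 1 gives
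$$|\mu|+E|\bar D-\mu|=O_p\{\epsilon_n+\omega_{P_n}(1/m)\}=o_p(\rho_n/\sqrt m).$$
Symmetrization and Khintchine's $L_1$ inequality give, for a universal $C$,
$$E\Big\{\sum_j(D_j-\mu)^2\Big\}^{1/2}\le Cm\,E|\bar D-\mu| .$$
So the sample standard deviation of the $D_j$ is $o_p(\rho_n)$, and that of $D_j+\rho_nU_j$ is $\rho_n\{1+o_p(1)\}$. Slutsky's lemma gives the limit. For $m\ge n$, Lemma 2 gives $\omega_{P_n}(1/m)=O(\epsilon_n)$. ∎

### B. Proofs for Section III

We first record a variance bound for losses in $[0,1]$:

$$\sqrt{t\operatorname{Var}(\xi_f)}\le r_P(f)+\omega_P(t)+2t. \tag{6}$$

Put $v=\operatorname{Var}(\xi_f)$. The bound is trivial if $v\le4t$. Otherwise, apply (4) with $u=-\sqrt{t/v}\,(\xi_f-E\xi_f)$, which has $|u|\le1$ and $Eu^2=t$.

**Proof of Theorem 5.** Chebyshev's inequality and Theorem 4(a) give $\bar D/\tau_n\to\delta$ in probability, which proves the limit. It remains to check the variance condition.

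For a bounded loss, rescale to $[0,1]$ and apply (6) with $f=g^*$ and $t=K/n$. By Lemma 2,
$$\limsup_n\ \tau_n^{-1}\sqrt{\operatorname{Var}(G)/n}\le\delta/\sqrt K,$$
and $K$ is arbitrary.

For the squared loss, $G=h^2+2h(Y-f^*)$ with $h=f^*-g^*$. Since $Eh^2=\psi$ and $h$ is bounded, $EG^2=O(\psi)$.

For the cross-entropy with $k$ classes, $Ee^{-G}\le1$ and $P(G>x)\le ke^{-x}$. For $b\ge0$ and $x\le b$ we have $x^2\le(2+b)(e^{-x}-1+x)$. Hence
$$EG^2\le(2+b)\psi+k(b^2+2b+2)e^{-b}.$$
Taking $b=2\log n$ gives $EG^2=O(\tau_n\log n+1/n)=o(N\tau_n^2)$. ∎

The next lemma is a quantitative form of the hardness result of [9]. It uses the device of resampling from a large finite population; see [17]. The additional work is to preserve Assumption A for the given learners.

**Lemma 10.** If $(Q_n)$ satisfies Assumptions A and B and $\psi(Q_n)=O(\epsilon_n)$, then every test valid at rate $\epsilon_n$ has $\limsup_nE_{Q_n}T_n\le\alpha$.

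**Proof.** Fix $n$ and write $Q=Q_n$ and $f^*=f_Q^*$. Draw $X_1',X_2',\dots$ independently from the feature law of $Q$. Under $P_{(M)}$, let $X$ be uniform on $X'_1,\dots,X'_M$, and let $Y$ given $X$ follow $Q$.

Almost surely, the $Z$-components of these points are distinct. Every function of $X$ then agrees on the support with a function of $Z$. So $P_{(M)}$ satisfies $H_0$, and its full and reduced regrets and moduli coincide.

We use the measurable selection theorem [18, Propositions 7.47 and 7.50]: the pointwise supremum over actions of a Borel function is universally measurable and admits universally measurable approximate maximizers. In particular, $f^*$ minimizes the conditional risk at almost every feature value. It is therefore almost surely optimal under $P_{(M)}$.

*Step 1 (Expectations).* For any bounded function $T$ of finitely many samples, $E_{P_{(M)}}T$ is a V-statistic in the $X_i'$ with a bounded kernel. It converges in probability to $E_QT$ as $M\to\infty$.

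*Step 2 (Regrets).* For a given training sample, let $\Delta(x)=E_Q[\xi_{\hat f_n}+\xi_{\hat g_n}\mid X=x]$, and put
$$V=E_Q\Delta(X)=r_Q(\hat f_n)+r^{\mathcal S}_Q(\hat g_n)+\psi(Q),\qquad V_M=\frac1M\sum_{i\le M}\Delta(X_i').$$
Here $V_M$ is the sum of the two regrets under $P_{(M)}$.

Draw the training sample from $P_{(M)}$ by drawing $n$ indices. They are distinct with probability at least $1-n^2/M$. Given distinct indices, and averaging over the $X_i'$, the sample has law $Q^n$ and is independent of the other $M-n$ points. By Assumption B, $\Delta$ is finite at the $n$ sampled points. The law of large numbers gives
$$P_{(M)}^n(V_M>V+\epsilon_n)\to0\quad\text{in mean as }M\to\infty.$$

*Step 3 (Moduli).* Fix $(t,K)$, and put $\omega=\omega_Q(t,K)$ and $\lambda=\omega/t$. Take any $f$ and any $u$ with values in $[-1,K]$. As $X$ is atomless, the feature space can be partitioned into at most $1+Eu^2/t$ sets $A_i$ with $E[u^2;X\in A_i]\le t$. Apply (1) to $u1_{A_i}$ and to the predictor equal to $f$ on $A_i$ and $f^*$ elsewhere. Summing over $i$ gives

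$$E_Q\big[(1+u)(l_{f^*}-l_f)-\lambda u^2\big]\le\omega. \tag{7}$$

Define
$$h(v)=\max_{-1\le u\le K}\{(1+u)v-\lambda u^2\},\qquad \Gamma(x)=\sup_aE_Q\big[h\{l(f^*(x),Y)-l(a,Y)\}\mid X=x\big].$$
Then $\Gamma\ge0$, and (7) with measurable selection gives $E_Q\Gamma(X)\le\omega$. Directly from the definitions,
$$\omega_{P_{(M)}}(t,K)\le\frac1M\sum_{i\le M}\Gamma(X_i')+\lambda t .$$
So $\limsup_M\omega_{P_{(M)}}(t,K)\le2\omega$ almost surely.

*Step 4 (Selection).* By Steps 1–3, there are an $M$ and a realization $P_n$ of $P_{(M)}$ such that $|E_{P_n}T_n-E_{Q_n}T_n|\le1/n$ and, for all positive integers $y,K\le n$,
$$P_n^n\{V_M>(y+1)\epsilon_n\}\le Q_n^n(V>y\epsilon_n)+1/n,$$
$$\omega_{P_n}(K/n,K)\le2\omega_{Q_n}(K/n,K)+\epsilon_n .$$
Under $Q_n$ we have $V=O_p(\epsilon_n)$. Lemma 2, used in both directions, shows that $(P_n)$ satisfies Assumption A. Validity of $T_n$ completes the proof. ∎

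**Proof of Theorem 6.** Put $q_n(x)=Q_n^N(\bar G\le x\epsilon_n)$.

*Step 1 (Lower bound).* We claim that, for every valid $T_n$ and every fixed $x>0$,

$$\liminf_n\{\beta_n(T)-(1-\alpha)q_n(x)\}\ge0. \tag{8}$$

It suffices to consider subsequences on which $q_n=q_n(x)\to q>0$. We show that the event $A=\{\bar G\le x\epsilon_n\}$ is nearly contained in a product event on which the data behave as under the null.

Let $w$ be the weight in (5) for $A$, with $m=N$ and $f=g^*$. Then $E[wG]\le x\epsilon_n$. Fix $\theta\in(0,1/2)$ and put $B=\{w\ge\theta\}$. Chebyshev's inequality gives $Q_n(B^c)\le4/(Nq_n)$. Therefore
$$Q_n^N\big(A\cap\{W_j\notin B\text{ for some }j\}\big)\le Nq_nE[w1_{B^c}]\le4\theta,$$
and hence

$$Q_n(B)^N\ge q_n-4\theta. \tag{9}$$

Next consider $w'=(w-\theta1_B)/(1-\theta)$. It is nonnegative and bounded uniformly in $n$. Moreover,
$$w'-1=\frac{w-1+\theta1_{B^c}}{1-\theta}$$
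has second moment $O(1/n)$. By (4) and Lemma 2, $E[w'G]\ge-C\epsilon_n$ for a constant $C$. Thus
$$\theta\,E[1_BG]=E[wG]-(1-\theta)E[w'G]\le(x+C)\epsilon_n .$$

Let $Q_n'=Q_n(\cdot\mid B)$. It is a neighbor of $Q_n$, because $Q_n(B^c)=O(1/n)$. With $f^*$ and $G$ still those of $Q_n$, and a suitable fixed $K$,
$$\psi(Q_n')\le E_{Q_n'}G+r_{Q_n'}(f^*)\le\frac{(x+C)\epsilon_n}{\theta\,Q_n(B)}+\omega_{Q_n}(K/n,K)=O(\epsilon_n).$$

A neighbor of a neighbor is a neighbor. Indeed, if $w_1=dQ'/dQ\le K$, then
$$\chi^2(Q''\|Q)\le2K\chi^2(Q''\|Q')+2\chi^2(Q'\|Q).$$
So $(Q_n')$ satisfies Assumption A. It also inherits Assumption B, since conditioning on $B$ multiplies the conditional laws by finite factors almost everywhere. Lemma 10 gives $\limsup_nE_{Q_n'}T_n\le\alpha$.

Given that all $N$ samples lie in $B$, they are independent with law $Q_n'$. By (9),
$$\beta_n(T)\ge Q_n(B)^N(1-E_{Q_n'}T_n)\ge(1-\alpha)q_n-4\theta-o(1).$$
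Letting $\theta\to0$ proves (8). Letting $x\to\infty$ then proves (a).

*Step 2 (Upper bound).* We have $\beta_n(\Lambda)=E\Phi(z_\alpha-\bar D/\tau_n)$. By Theorem 4(a), $\bar D/\tau_n=\bar G/\tau_n+o_p(1)$. By the second bound of Lemma 1 and by Lemma 2, the negative part of $\bar G$ is $O_p(\epsilon_n)=o_p(\tau_n)$. So for any $y_n$ with $y_n/\tau_n\to\infty$,

$$\beta_n(\Lambda)\le(1-\alpha)\,Q_n^N(\bar G\le y_n)+o(1). \tag{10}$$

*Step 3 (Conclusion).* By diagonalization, there is $x_n\to\infty$ with $(1-\alpha)\limsup_nq_n(x_n)\le\beta^*$. Take $b_n=\sqrt{x_n}$ and $y_n=x_n\epsilon_n$ in (10). This gives $\limsup_n\beta_n(\Lambda)\le\beta^*$. Equality follows from (a), since the test is valid by Theorem 4. This proves (b).

For (c), note that $(Q_n)$ also satisfies Assumption A at rate $\epsilon_n'$. Apply (8) at that rate with $x=1$, and apply (10) with $y_n=\epsilon_n'$. ∎

### C. Proofs for Section IV

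**Proof of Theorem 7.** Let $\mu$ and $v$ be the mean and variance of $l_g-l_f\in[-1,1]$. Then $\mu=\psi+r^{\mathcal S}(g)-r(f)$.

We use [14, Theorems 4 and 10], rescaled to $[-1,1]$. With probability at least $1-\alpha$,
$$\bar D-\mu\le\hat\sigma\sqrt{\frac{2\log(2/\alpha)}m}+\frac{14\log(2/\alpha)}{3(m-1)}.$$
With probability at least $1-e^{-L}$, we have $\hat\sigma\le\sqrt v+2\sqrt{2L/(m-1)}$.

The first inequality proves the Type I bound, because $\mu\le\epsilon_g$ under the stated conditions.

Bernstein's inequality gives $\bar D\ge\mu-\sqrt{2vL/m}-2L/(3m)$ with probability at least $1-e^{-L}$. Together with the bound on $\hat\sigma$, this shows that (3) rejects with probability at least $1-\beta$ if

$$\mu\ge\epsilon_g+3\sqrt{vL/m}+17L/m. \tag{11}$$

Apply (6) to $f$ and to $g$, regarding $g$ as a function of $X$. Since $r(g)=\mu+r(f)$,
$$3\sqrt{vL/m}=\theta\sqrt{vt}\le\theta\{\mu+2r(f)+2\omega_P(t)+4t\}.$$
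Also $17L/m\le2\theta t$ and $\mu\ge\psi-r(f)$. Hence the condition of the theorem implies (11). ∎

**Proof of Theorem 8.** Mix any law with a component placed at a separate feature value, on which $u=0$. This shows that
$$\bar\omega(\lambda t)\ge\lambda\bar\omega(t)\qquad(0<\lambda\le1).$$
Taking $Y\sim\bar p$ and $1\pm u=dp_\pm/d\bar p$ gives $\bar\omega(1)\ge J$, so $\bar\omega_m\ge J/m$. For $\theta\le1/2$, Theorem 7 now yields
$$\delta_m^*\le(1+4\theta)\epsilon+C\bar\omega_m/\theta .$$
Optimizing over $\theta$ proves the upper bound.

For the lower bounds we may take $X_{\mathcal S}$ and $Z$ to be scalar.

*The bound $c\bar\omega_m$.* Fix $c_0\in(0,1]$ with $\sqrt{e^{c_0}-1}<1-\alpha-\beta$. Choose $(P,u,f')$ with $|u|\le1$ and $Eu^2\le c_0/m$ whose value in (1) is at least $\bar\omega(c_0/m)/2$. Encode all features of $P$ in $Z$ by a Borel isomorphism.

Under the null, let $X_{\mathcal S}$ be an independent fair sign. Under the alternative, let $X_{\mathcal S}=\pm1$ with conditional probabilities $(1\pm u)/2$ given $(Z,Y)$. Take $g=f_P^*$, and let $f$ be optimal under the alternative. The required regrets are zero.

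Predicting with $f'$ when $X_{\mathcal S}=1$, and with $g$ otherwise, shows that the alternative has
$$\psi\ge\bar\omega(c_0/m)/4\ge c_0\bar\omega_m/4 .$$
The $\chi^2$ divergence between the two samples is at most $e^{c_0}-1$. So no test has errors $(\alpha,\beta)$.

*The bound $\epsilon$.* Let $a_\pm$ and $a_0$ be optimal predictions for $p_\pm$ and $\bar p$. Let $Z$ be uniform on $[0,1]$, and take disjoint intervals $I_1,I_2$ of lengths $\epsilon_g/J$ and $\epsilon_f/J$. Define a base law $Q_0$ as follows.

- For $Z\in I_1$, $X_{\mathcal S}$ is a fair sign and $Y\sim p_{X_{\mathcal S}}$.
- Elsewhere, $X_{\mathcal S}$ is uniform on $[0,1]$ and $Y\sim\bar p$ independently.

Put $g=a_0$. Put $f=a_{X_{\mathcal S}}$ on $I_1$ and $f=a_0$ elsewhere.

Construct a random sign function $\sigma$ on an interval by cutting it into $M$ equal cells and giving the halves of each cell opposite signs, in an independent random order. Modify $Q_0$ in either of two ways.

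- Setting $X_{\mathcal S}=\sigma(Z)$ on $I_1$ gives $\psi=0$, $r^{\mathcal S}(g)=\epsilon_g$ and $r(f)=0$.
- Setting $Y\sim p_{\sigma(X_{\mathcal S})}$ on $I_2$ gives $\psi=\epsilon$, $r(f)=\epsilon_f$ and $r^{\mathcal S}(g)=0$.

Averaged over $\sigma$, each sample distribution agrees with $Q_0^m$ unless two observations share a cell. That has probability at most $m^2/M$. Letting $M\to\infty$ proves $\delta_m^*\ge\epsilon$. ∎

### D. Proof of Theorem 9

Here
$$r(f)=E\big[|\eta|1\{f\ne f^*\}\big],\qquad \psi=E\min\{E[\eta_+|Z],E[\eta_-|Z]\}.$$

(a) We use [15, Theorem 3.3]. Under Hölder smoothness $s$, margin exponent $\kappa$ and the strong density assumption, which the uniform law satisfies, a local polynomial classifier in dimension $d$ has expected regret at most $C'n^{-s(1+\kappa)/(2s+d)}$. This applies to $\hat f_n$.

Under $H_0$, the function $\bar\eta=E[\eta|Z]$ is Hölder and satisfies $|\bar\eta|=E[|\eta|\mid Z]$. Markov's inequality gives $P(|\bar\eta|\le t)\le2P(|\eta|\le2t)$. So the cited bound also applies to $\hat g_n$, in a smaller dimension. Enlarging $C'$, both expected regrets are at most $C'n^{-\gamma}$. Run (3) with $m=n$, level $\alpha/2$ and $\epsilon_g=2C'n^{-\gamma}/\alpha$. The total Type I error is at most $\alpha$.

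Next, $E\xi_f^2\le C_0t^\kappa+r(f)/t$ for every $t>0$. This gives the Bernstein condition with $\vartheta=\kappa/(1+\kappa)$. By Lemma 3, $\omega_P(t)\lesssim t^{(1+\kappa)/(2+\kappa)}$, and this exponent exceeds $\gamma$ because $s\kappa<d$. Theorem 7 with $\theta=1/2$ and error $\beta/2$, together with Markov's inequality for $r(\hat f_n)$, proves (a).

(b) We match moments, as in the lower bounds for testing positivity in [19].

*Step 1 (Priors).* Put $L=\lceil\log N\rceil$ and $a=L^{-2}$. Let $v_i=\{1+\cos(i\pi/L)\}/2$ for $0\le i\le L$. Let $\lambda_i$ be the Lagrange weights with $p(-a)=\sum_i\lambda_ip(v_i)$ for all polynomials $p$ of degree at most $L$. These weights sum to one and alternate in sign. Applying the identity to the shifted Chebyshev polynomial gives
$$\sum_i|\lambda_i|=\cosh\{L\operatorname{arccosh}(1+2a)\}\le\cosh2<4 .$$
Therefore the probability measures
$$\nu_0\propto\sum_i(\lambda_i)_+\delta_{v_i},\qquad \nu_1\propto\delta_{-a}+\sum_i(\lambda_i)_-\delta_{v_i}$$
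have the same first $L$ moments. Also, $\nu_0$ is supported on $[0,1]$ and $\nu_1\{-a\}\ge1/4$.

*Step 2 (Regression functions).* For a small constant $c_1$, put
$$h=N^{-1/(2s+d)},\qquad b=c_1ah^s,\qquad \varrho=h\lceil b^{\kappa/d}/h\rceil .$$
Since $s\kappa<d$, we have $\varrho/h\to\infty$ and $\varrho\asymp b^{\kappa/d}\to0$.

Cut $[0,\varrho]^d$ into cells of side $h$. Let $\phi\ge0$ be smooth and supported in the open unit cube, with maximum one and nonzero gradient on $\{\phi=1/2\}$. Let $\phi_j$ be its rescaled copy on cell $j$. Define
$$\eta_\theta(x)=\frac b2+c_1\sum_{i=1}^d(x_i-\varrho)_+^{d/\kappa}+c_1h^s\sum_j\theta_j\phi_j(x),\qquad\theta_j\in\{-a\}\cup[0,1].$$
Because $d/\kappa>s$, for small $c_1$ these functions satisfy the Hölder condition and $|\eta_\theta|\le1/2$.

We check the margin condition. For $t\ge b/2$, the set $\{|\eta_\theta|\le t\}$ lies in $[0,\varrho+(t/c_1)^{\kappa/d}]^d$, which has volume $O(t^\kappa)$. For $t<b/2$, it lies in cells with $\theta_j=-a$, where $\eta_\theta=b(1/2-\phi_j)$. Its volume is then $O(\varrho^dt/b)=O(t^\kappa)$, since $\kappa\le1$. All these laws thus belong to $\mathcal P$ when $C_0$ is large.

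*Step 3 (Separation).* Draw the $\theta_j$ independently. Under $\nu_0$, $\eta_\theta>0$ and so $\psi=0$. Under $\nu_1$, with probability tending to one, at least one eighth of the cells have $\theta_j=-a$.

The coordinates in $\mathcal S$ range over $[0,1]$, so $E[(\eta_\theta)_+|Z]$ is bounded below by a positive constant. On the other hand, $(\eta_\theta)_-\le b/2$. For large $N$, it follows that
$$\psi=E(\eta_\theta)_-\gtrsim b\varrho^d\asymp N^{-\gamma}(\log N)^{-2(1+\kappa)}.$$

*Step 4 (Indistinguishability).* Condition on the features. Under both mixtures, labels in different cells are independent, and labels outside the cells have the same law.

Suppose cell $j$ contains $n_j$ observations. Their likelihood ratio relative to $\theta_j=0$ is $\prod_i(1+\theta_j\zeta_i)$, where
$$\zeta_i=\frac{c_1h^s\phi_j(X_i)Y_i}{1+bY_i/2}.$$
Under $\theta_j=0$, the $\zeta_i$ are independent and centered, with second moments at most $h^{2s}$. Expand the product. Terms of degree at most $L$ cancel between the two mixtures, and the remaining terms are orthogonal. So the total variation distance for this cell is at most
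$$\Big\{\sum_{k>L}\binom{n_j}{k}h^{2sk}\Big\}^{1/2}.$$

We have $E\binom{n_j}k\le(Nh^d)^k/k!$ and $Nh^{2s+d}=1$. By Jensen's inequality, the expected distance per cell is at most $(L!)^{-1/2}$. There are at most $N$ cells, and $N(L!)^{-1/2}\to0$. The total variation distance between the two mixtures therefore tends to zero. Together with Step 3 and $\alpha+\beta<1$, this proves (b). ∎
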